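# Without Broadcast, Parallelizing Boosting Is All or Nothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known parallel boosting algorithms trade rounds for machines at a smooth rate, but they let every trained model reach every machine for free. We show that this trade-off disappears when communication rounds are counted. Consider $m$ samples and a weak learner with advantage $\gamma$ and VC-dimension $d$ at least a large constant times $\ln(\gamma^{-2}\ln m)$. Beating AdaBoost by more than a constant factor then takes $m^{\Omega(d/\gamma^2)}$ machines, even if each machine can contact $2^{O(d)}$ machines of its choice per round. This is tight: with $m^{O(d/\gamma^2)}$ machines, one round of training and $O(\ln m)$ rounds of one-to-one messages suffice, which answers a question of Karbasi and Larsen. We also determine the optimal error of boosting on an arbitrary fixed dependency graph, up to constants in the exponent.

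## 1 Introduction

Boosting turns a learning algorithm that barely beats random guessing into one of arbitrarily high accuracy. Algorithms such as AdaBoost [9] do this by training a long sequence of models, each on a reweighting of the data chosen in view of the earlier ones. When a single model is slow to train, one would like to spread this process over a cluster.

Karbasi and Larsen [10] proved that a large speed-up costs exponentially many machines. They also showed that, with exponentially many machines, all training can be done in one round. Later work [16, 7] connected this algorithm to AdaBoost by a smooth and essentially optimal trade-off between rounds and machines.

These results count only rounds of training. Collecting the models, deciding how to combine them, and telling the machines what to do next are free. In the single-round algorithm, this post-processing has as many sequential steps as AdaBoost itself, and [10] ends by asking for an algorithm that stays parallel when post-processing is counted.

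We give such an algorithm, using a number of machines polynomial in that of [10]. Our main result is that this many machines are needed for *any* super-constant speed-up, unless a machine can reach a huge number of others in one step.

**Weak to Strong Learning.** Let $c:\mathcal X\to\{-1,1\}$ be an unknown concept, and write $\mathcal L_Q(h)=\Pr_{x\sim Q}[h(x)\ne c(x)]$. A *$\gamma$-weak learner* $\mathcal W$ takes a distribution $Q$ and returns a hypothesis $h$ with $\mathcal L_Q(h)\le 1/2-\gamma$. We call such an $h$ *valid* for $Q$. The hypotheses come from an unknown set $\mathcal H$ of VC-dimension at most $d$. An answer may depend on the query, the training data and fresh random coins, but not on other calls.

A *booster* receives $S\sim\mathcal D^m$ and the labels $c(S)$. It may query $\mathcal W$ with any distributions supported on $S$, and it outputs an arbitrary classifier $f$. With $O(\gamma^{-2}\ln m)$ sequential calls, AdaBoost achieves, with probability $1-\delta$,

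$$\mathcal L_{\mathcal D}(f)=O\left(\frac{d\ln(m)\ln(m/d)+\ln(1/\delta)}{\gamma^2m}\right).\tag{1}$$

By Breiman's theorem [5], the bound (1) holds simultaneously for all $f=\operatorname{sign}(g)$ such that $g$ is a convex combination of hypotheses with *margin* $c(x)g(x)\ge\gamma$ on every training point.

The model of [10] has $p$ rounds of $t$ calls, and a query may depend on all answers from earlier rounds. The best bounds in this model are due to da Cunha, Høgsgaard and Larsen [7]. For every $R\ge1$, they obtain (1) in $O(\gamma^{-2}\ln(m)/R)$ rounds with $t=e^{O(dR)}$, up to a logarithmic factor. Conversely, they show that expected error $m^{-0.01}$ requires

$$p+\frac{p\ln t}{d}\ \ge\ \min\left\{\Omega(\gamma^{-2}\ln m),\ e^{\Omega(d)}\right\}.\tag{2}$$

**Boosting with Message Passing.** To account for the work between calls, we use a permissive version of massively parallel computation [11]. There are $t$ machines, and each starts with $S$, $c(S)$ and a shared random string. They run $p$ training rounds and $q$ communication rounds, in an order fixed in advance.

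- In a *training round*, each machine may call $\mathcal W$ once.
- In a *communication round*, each machine may send messages to at most $k$ machines. We call $k$ the *fan-out*.

A machine may choose its recipients based on everything it has seen. There is no limit on message length, local computation, or the number of messages received. The final classifier may be computed from the states of all machines.

**Theorem 1.** *There is a universal constant $a>0$ with the following property. Let $0<\gamma<a$, $d\ge1/a$ and $m\ge1$. Consider any booster with parameters $(p,q,k,t)$, and put*

$$\Psi=p+\frac{\ln t+q\ln(k+1)}{d}.$$

*If $\Psi\le e^{ad}$, then there are a distribution $\mathcal D$, a concept $c$ and a $\gamma$-weak learner of VC-dimension at most $d$ for which the output $f$ satisfies*

$$\mathbb E[\mathcal L_{\mathcal D}(f)]\ge a\exp(-\gamma^2\Psi/a).$$

Setting $k=t$ and $q=p-1$ recovers (2). The improvement is that $\ln t$ is now *added* to the other costs, whereas (2) multiplies it by the number of rounds.

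To see the effect, suppose $\gamma^{-2}\ln m\le e^{ad}$. Suppose also that we want error $m^{-0.01}$ in $p+q\le\gamma^{-2}\ln(m)/R$ rounds, where $R$ exceeds a large constant. Theorem 1 forces

$$k\ge e^{\Omega(dR)}\qquad\text{or}\qquad t\ge\exp(\Omega(d\gamma^{-2}\ln m)).$$

The second alternative does not involve $R$. With fan-out $2^{O(d)}$, even a large constant speed-up needs as many machines as training in a single round, up to the constant in the exponent. For such a speed-up, (2) gives only $t\ge e^{\Omega(d)}$.

The condition $\Psi\le e^{ad}$ corresponds to the second term in (2). Some such condition is needed, because for constant $d$ and enough samples, $\tilde O(1/\gamma)$ sequential calls suffice [1].

**A Truly Parallel Algorithm.** Once the number of machines passes this threshold, the number of rounds drops by a factor of $\gamma^{-2}$, even with fan-out one.

**Theorem 2.** *Let $0<\gamma<1/2$ and $m\ge d\gamma^{-2}$. There is a booster with*

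$$p=1,\qquad q=O(\ln m),\qquad k=1,\qquad t=\exp(O(d\gamma^{-2}\ln m))$$

*such that the following holds for every distribution, concept and $\gamma$-weak learner of VC-dimension at most $d$. With probability at least $1-3/m$, no machine receives two messages in one round, and a designated machine ends up holding a classifier $f$ with*

$$\mathcal L_{\mathcal D}(f)=O\left(\frac{d\ln(m)\ln(m/d)}{\gamma^2m}\right).$$

Each message contains one address or $O(\gamma^{-2})$ hypotheses. Between rounds, a machine only evaluates hypotheses on $S$, takes sums and majority votes, and samples from a list of weights. Thus no long sequential loop is hidden in the local computation.

**Fixed Communication Patterns.** The algorithm of Theorem 2 chooses recipients based on the trained models. We next consider patterns fixed in advance, using the graph oracle model of Woodworth et al. [21].

Let $G$ be a finite directed acyclic graph with one call to $\mathcal W$ at each node. Write $u\prec v$ if there is a nonempty directed path from $u$ to $v$. The query at $v$ may depend on the data, shared randomness, and the answers at all $u\prec v$. The output may depend on all answers.

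A *chain* is a possibly empty set of nodes that is totally ordered by $\prec$. Let $p(G)$ be the largest size of a chain and $N(G)$ the number of chains, and define

$$\Phi(G)=p(G)+\frac{\ln N(G)}{d}.$$

This one number determines how well we can boost on $G$.

**Theorem 3.** *Theorem 1 also holds for boosters with dependency graph $G$, with $\Phi(G)$ in place of $\Psi$.*

**Theorem 4.** *There is a universal constant $b$ with the following property. For all $\gamma,d$ and $0<\varepsilon\le1/2$, there is a query rule that does not depend on the graph and has the following guarantee. On every $G$ with*

$$\Phi(G)\ge b\left(\gamma^{-2}\ln(1/\varepsilon)+\ln(1/\delta)\right),$$

*with probability at least $1-\delta$ it yields a convex combination of hypotheses that has margin at most $\gamma$ on fewer than $\varepsilon m$ training points.*

Taking $\varepsilon=1/m$ gives (1). Thus, in the range of Theorem 3, a graph much shallower than AdaBoost supports AdaBoost's accuracy exactly when it has at least $\exp(\Theta(d\gamma^{-2}\ln m))$ chains. The number of calls in the single-round algorithm of [10] reappears in every such booster as a number of chains. The trade-off of [7] is the case of $p$ complete layers, where $N=(t+1)^p$.

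Theorem 3 also shows that Theorem 2 needs its data-dependent addresses. Suppose the wiring is fixed, each machine receives from at most $k$ machines per round, and one machine produces the output. There are at most $(k+1)^q$ routes backwards in time from that machine, and each meets at most $p$ calls. The calls that can affect the output therefore form at most $2^p(k+1)^q$ chains. For $k=2^{O(d)}$, this rules out a super-constant speed-up *with any number of machines*.

**Previous Work.** Our hard instance is that of Lyu, Wu and Yang [16], also used in [7]. It combines noisy copies of the concept with the random hypotheses of [10]. Those analyses reveal everything learned in a round to all machines, so they cannot detect limits on communication. We instead compare a sequence of executions with truncated weak learners and count the machines on which consecutive executions differ. Counting affected processors is a classical way to prove broadcast lower bounds for PRAMs [3].

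Theorem 2 uses two-level boosting, which goes back to Freund [8], and pointer jumping [22]. It is known that pointer jumping evaluates a decision tree quickly when each node has a processor (see [18]). Our task is to avoid congestion while using no more machines than the lower bound demands.

Theorem 4 uses the entropy projections of totally corrective boosting [20], the subsampling of [10, 16], and a change of measure as in [7]. The analysis on a graph without common rounds is new.

Work on distributed boosting, such as [2], studies the bits exchanged when the data is partitioned. Our lower bounds hold even though every machine has all the data. Post-processing can also be viewed as finding a large-margin halfspace over the trained models, a problem for which polynomial-work algorithms of depth $\tilde O(1/\gamma)$ are known [15, 12]. Finally, Prairie and Tan [19] save calls by querying the weak learner on other concepts, which the present model does not allow.

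## 2 Impossibility of Moderate Parallelization

This section proves Theorems 1 and 3. We describe the instance and the idea behind the analysis, and then reduce both theorems to four lemmas.

**Basic Setup.** We may assume $\gamma\le1/64$ and $d\ge24$. Let $\mathcal D$ be uniform on a domain $\mathcal X$ of $2m$ points, and let $c$ be a uniformly random concept. The weak learner will be random too. We bound the error averaged over these choices, so some fixed concept and weak learner attain the bound. Put

$$\ell=\lfloor d/12\rfloor\ge2,\qquad \theta=e^\ell/2,\qquad \beta=16\gamma.$$

**The Hard Weak Learner.** A *block* consists of $64^\ell$ independent uniformly random hypotheses and one *noisy copy* of $c$. The noisy copy agrees with $c$ at each point independently with probability $(1+\beta)/2$.

For an integer $K\le2^{d/4}$ chosen below, draw $K$ blocks independently given $c$. On query $Q$, the weak learner scans the blocks in order and returns the first valid hypothesis. If there is none, it returns $c$. It uses at most $K(64^\ell+1)+1\le2^d$ hypotheses, so its VC-dimension is at most $d$.

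**Truncated Executions.** For $0\le j\le K$, let $\mathcal W_j$ scan only the first $j$ blocks and *refuse* the query if it finds no valid hypothesis. *Execution $j$* is the run of the booster with $\mathcal W_j$. All executions use the same $c$, $S$, blocks and random string.

To define these runs, we let a machine fall idle when it is refused, or when its history is one on which its program is undefined or would break the rules of the model. In a dependency graph, a node in such a situation asks a default query. An undefined output is replaced by a constant classifier.

Let $E$ be the event that execution $K$ contains a refusal. Outside $E$, execution $K$ is the real execution.

**Intuition.** An accurate classifier needs roughly $\gamma^{-2}\ln m$ noisy copies. A query chosen without knowledge of a block gets past that block with probability $e^{-\Omega(d)}$. Among $t$ machines, a few lucky ones can therefore jump ahead by about $\ln(t)/d$ blocks.

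With free broadcast, all machines catch up with the lucky ones, and the jump can be repeated in every round. Without it, the lucky machines must first inform many others before luck can help again. Their number grows by a factor of only $O(k)$ per communication round, which is worth about $\ln(k)/d$ blocks. The initial supply of $t$ machines can thus be spent only once.

It is not enough to track which hypotheses a machine has received, since even the absence of a message carries information. We instead regard a machine as aware of block $j$ when its histories in executions $j-1$ and $j$ differ.

**Formal Proof.** The first two lemmas are versions of facts in [10, 16]. For completeness, we prove them in Appendix A.

**Lemma 1.** *For every fixed $c$ and $Q$, a random block contains no valid hypothesis for $Q$ with probability at most $e^{-\ell}$.*

**Lemma 2.** *Every classifier computed from $S$, $c(S)$, the $K$ blocks and independent randomness has expected error at least $\frac18e^{-512\gamma^2K}$.*

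The next two lemmas bound the probability of getting past all the blocks.

**Lemma 3.** *For a booster with parameters $(p,q,k,t)$, we have $\Pr[E]\le\theta^{-K}e^{2\ell p}\,t\,(2k+1)^q$.*

**Lemma 4.** *For a booster with dependency graph $G$, we have $\Pr[E]\le\theta^{-K}e^{\ell p(G)}N(G)$.*

We first deduce the theorems. For Theorem 1, let $\Gamma=\ln t+q\ln(2k+1)$. For Theorem 3, let $\Gamma=\ln N(G)$, $p=p(G)$ and $\Psi=\Phi(G)$. Choose

$$K=\lceil8p+4\Gamma/\ell\rceil+12.$$

Since $\ell\ge d/24$, we have $K\le192\Psi+13$. This is at most $2^{d/4}$ when $a$ is small enough.

Now $\theta\ge e^{\ell/2}$ and $2\ell p+\Gamma\le\ell K/4$. Also $K\ge12$ and $512\gamma^2\le1/8$. Lemma 3 or Lemma 4 therefore gives

$$\Pr[E]\le e^{-\ell K/4}\le e^{-K/2}\le\tfrac1{16}e^{-K/8}\le\tfrac1{16}e^{-512\gamma^2K}.$$

Queries are supported on $S$, so validity can be checked from $c(S)$. Hence Lemma 2 applies to the output of execution $K$. The real output $f$ differs from it only on $E$, and so

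$$\mathbb E[\mathcal L_{\mathcal D}(f)]\ge\tfrac18e^{-512\gamma^2K}-\Pr[E]\ge\tfrac1{16}e^{-512\gamma^2(192\Psi+13)}.$$

This proves Theorems 1 and 3.

**Counting Aware Machines.** We now carry out the argument sketched above.

*Proof of Lemma 3.* The *history* of a machine is the record of the answers and messages it has received in each round. At any moment, let $X_j$ be the number of machines whose histories in executions $j-1$ and $j$ differ. We track the potential

$$\Pi=t+\sum_{j=1}^K\theta^j\,\mathbb E[X_j],$$

which starts at $t$.

Consider a communication round. Machines with equal histories send the same messages in both executions. Each of the other $X_j$ machines has at most $2k$ recipients in the two executions together. Only these recipients can acquire a new difference. Thus $X_j$, and hence $\Pi$, grows by a factor of at most $2k+1$.

Next consider a training round. Let $X_j$ and $\Pi$ denote the values just before it, and let $B_j$ be the number of machines refused in this round of execution $j$. Clearly $B_0\le t$.

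Suppose a machine has equal histories in executions $j-1$ and $j$ and is refused in execution $j$. It asks the same query in execution $j-1$ and is refused there too. Moreover, block $j$ has no valid hypothesis for that query. Now condition on $c$, $S$, the random string and the first $j-1$ blocks. This fixes all of execution $j-1$, while block $j$ is still a fresh random block. Lemma 1 gives

$$\mathbb E[B_j]\le\mathbb E[X_j]+e^{-\ell}\,\mathbb E[B_{j-1}].$$

Put $\Sigma=\sum_{j=0}^K\theta^j\,\mathbb E[B_j]$. Since $\theta e^{-\ell}=1/2$, multiplying by $\theta^j$ and summing yields $\Sigma\le\Pi+\Sigma/2$. Therefore

$$\Sigma\le2\Pi.\tag{3}$$

A machine with equal histories that is not refused in execution $j-1$ gets the same answer in execution $j$. So the round increases $X_j$ by at most $B_{j-1}$. By (3), it increases $\Pi$ by at most $\theta\Sigma\le e^\ell\Pi$.

It follows that, before the $i$-th training round,

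$$\Pi\le t(2k+1)^q(1+e^\ell)^{i-1}.$$

By (3), the expected number of refusals in that round of execution $K$ is at most $2\theta^{-K}\Pi$. Summing over the training rounds,

$$\Pr[E]\le2\theta^{-K}t(2k+1)^q\sum_{i=1}^p(1+e^\ell)^{i-1}\le\theta^{-K}t(2k+1)^qe^{2\ell p}.\qquad\blacksquare$$

This proof uses $t$ only as a bound on the number of calls in one training round. Suppose the data starts on a single machine, and the others remain idle until contacted. Then we may take $t=(k+1)^q$, and fan-out $2^{O(d)}$ permits no super-constant speed-up at all. So Theorem 2 needs its assumption that the data is already in place.

**Counting Chains.** On a fixed graph, the same comparison can be made node by node.

*Proof of Lemma 4.* Let $B_j(v)$ indicate that node $v$ is refused in execution $j$. Suppose no $u\prec v$ is refused in execution $j-1$. By induction in topological order, all these nodes get the same answers in execution $j$, so $v$ asks the same query in both executions. Conditioning as before, we obtain

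$$\mathbb E[B_j(v)]\le\sum_{u\prec v}\mathbb E[B_{j-1}(u)]+e^{-\ell}\,\mathbb E[B_{j-1}(v)].$$

With $\Sigma(v)=\sum_{j=0}^K\theta^j\,\mathbb E[B_j(v)]$, this gives $\Sigma(v)\le1+\theta\sum_{u\prec v}\Sigma(u)+\Sigma(v)/2$. Hence

$$\Sigma(v)\le e^\ell\Big(1+\sum_{u\prec v}\Sigma(u)\Big).$$

By induction, $\Sigma(v)$ is at most the sum of $e^{\ell|C|}$ over the chains $C$ whose largest element is $v$. Thus

$$\Pr[E]\le\theta^{-K}\sum_v\Sigma(v)\le\theta^{-K}e^{\ell p(G)}N(G).\qquad\blacksquare$$

## 3 Truly Parallel Single-Round Boosting

We now prove Theorem 2. For every small subsample $T$, the machines will jointly build a classifier $f_T$ by $O(\gamma^{-2})$ boosting steps on $T$. The table of these classifiers behaves like a weak learner with *constant* advantage. A coordinator can then finish with $O(\ln m)$ table lookups.

To build the table quickly, we assign a machine to every state that boosting on $T$ could reach. After training, each machine knows the next state, and we follow these pointers by repeated doubling.

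The obstacle is that many states may point to the same machine, which cannot answer them all. Recording all earlier predictions on $T$ in the address would prevent this, but would take $\exp(\Theta(d\gamma^{-4}))$ addresses per subsample. We record short fingerprints instead, which suffices because of the VC-dimension bound.

**Algorithm.** Let $r$ be the smallest power of two with $r\ge8\gamma^{-2}$. Let $n=\lceil b_0d\gamma^{-2}\rceil$ for a large constant $b_0$, and put

$$s=\lceil2d\log_2(em/d)+\log_2m\rceil,\qquad L=\lceil4\ln m\rceil.$$

Write $S=(x_1,\dots,x_m)$. The shared randomness specifies a uniform $s\times m$ matrix over $\mathbb F_2$. The *fingerprint* $\chi(h)\in\mathbb F_2^s$ is this matrix times the indicator vector of the mistakes of $h$ on $S$. For $T=(i_1,\dots,i_n)\in[m]^n$, let $u_T(h)\in\{-1,1\}^n$ have entries $c(x_{i_\nu})h(x_{i_\nu})$.

Besides the coordinator, there is one machine for each address $(T,z,\tau)$. Here $T\in[m]^n$, $\tau$ is a list of $j$ elements of $\mathbb F_2^s$ for some $0\le j<r$, and $z\in\{-j,\dots,j\}^n$. We call $j$ the *level* of the machine.

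> **Algorithm 1: Boosting by Pointer Jumping**
>
> 1. *Train.* Machine $v=(T,z,\tau)$ gives the $\nu$-th entry of $T$ weight proportional to $e^{-\gamma z_\nu}$, queries $\mathcal W$ with this distribution, and receives $h_v$. It starts with the list $(h_v)$. If its level is below $r-1$, its successor is
> $$\operatorname{succ}(v)=\big(T,\ z+u_T(h_v),\ (\tau,\chi(h_v))\big).$$
> 2. *Jump.* For $i=0,\dots,\log_2r-1$: each machine $v$ whose level is divisible by $2^{i+1}$ requests the list of $\operatorname{succ}^{2^i}(v)$ and appends it to its own. Let $g_T$ be the average of the final list of $(T,0,\emptyset)$, and let $f_T=\operatorname{sign}(g_T)$.
> 3. *Combine.* The coordinator gives every training point weight 1 and repeats the following $L$ times. It draws $T\in[m]^n$ with independent entries in proportion to the weights, requests $f_T$ from $(T,0,\emptyset)$, and multiplies by 4 the weight of each point that $f_T$ misclassifies. It outputs the majority vote of the $L$ classifiers.

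A machine that receives several requests in one round answers only one of them. A machine whose request goes unanswered stops.

Each request and its reply take two rounds, so $q=2\log_2r+2L$. Since $r\le16\gamma^{-2}\le16m$, we have $q=O(\ln m)$ and

$$t\le1+m^n(2r)^n\,r\,2^{sr}=\exp(O(d\gamma^{-2}\ln m)).$$

**Analysis.** We show that the table is built correctly, and then that the coordinator fits the training set.

**Lemma 5.** *With probability at least $1-1/m$, no machine receives two messages in one round, and every $g_T$ has margin greater than $\gamma/2$ on at least a $49/50$ fraction of $T$.*

**Lemma 6.** *Given any table with the property in Lemma 5, the output classifies all of $S$ correctly with probability at least $1-1/m$.*

*Proof of Lemma 5.* By the Sauer–Shelah lemma, $\mathcal H$ has at most $(em/d)^d$ mistake vectors on $S$. Two distinct vectors have the same fingerprint with probability $2^{-s}$. So with probability at least $1-1/m$, distinct mistake vectors have distinct fingerprints. Assume this from now on.

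We claim that $\operatorname{succ}$ is injective. Suppose $v=(T,z,\tau)$ and $v'=(T',z',\tau')$ have the same successor. Then $T=T'$, $\tau=\tau'$ and $\chi(h_v)=\chi(h_{v'})$. The last equality gives $u_T(h_v)=u_T(h_{v'})$, and hence $z=z'$.

Before phase $i$ of step 2, each machine $v$ whose level is divisible by $2^i$ holds the hypotheses of $v,\operatorname{succ}(v),\dots,\operatorname{succ}^{2^i-1}(v)$. This is true for $i=0$. If it is true for $i$, then each requesting machine can compute the address $\operatorname{succ}^{2^i}(v)$ from its list. These addresses are distinct by injectivity, and their levels are divisible by $2^i$. All requests are therefore answered with the required lists, and the statement follows for $i+1$. No machine receives two messages in a round of step 2, and step 3 sends only one message per round.

Thus $(T,0,\emptyset)$ ends with hypotheses $h_1,\dots,h_r$, where $h_{j+1}$ was trained at the state $z^j=u_T(h_1)+\dots+u_T(h_j)$. Put $Z_j=\frac1n\sum_\nu e^{-\gamma z^j_\nu}$. Since $h_{j+1}$ is valid, the entries of $u_T(h_{j+1})$ have mean at least $2\gamma$ under its query distribution. Therefore

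$$Z_{j+1}/Z_j\le\cosh\gamma-2\gamma\sinh\gamma\le1-\gamma^2,$$

and $Z_r\le e^{-r\gamma^2}$. An entry of $T$ with margin at most $\gamma/2$ has $e^{-\gamma z^r_\nu}\ge e^{-r\gamma^2/2}$. The fraction of such entries is thus at most $e^{-r\gamma^2/2}\le e^{-4}<1/50$. $\blacksquare$

For Lemma 6 we use the standard margin bound, combined with the $O(\sqrt{d/n})$ bound on the Rademacher complexity of a VC class.

**Theorem 5 ([13]).** *Let $\mathcal H$ have VC-dimension at most $d$, let $Q$ be a distribution, and let $0<\eta,\delta<1$. With probability at least $1-\delta$ over $T\sim Q^n$, every convex combination $g$ of hypotheses in $\mathcal H$ satisfies*

$$\Pr_{x\sim Q}[c(x)g(x)\le0]\le\Pr_{x\sim T}[c(x)g(x)\le\eta]+O\left(\sqrt{\frac{d\eta^{-2}+\ln(1/\delta)}{n}}\right).$$

*Proof of Lemma 6.* Apply Theorem 5 with $\eta=\gamma/2$ and $\delta=1/50$, choosing $b_0$ so that the last term is at most $1/50$. For every distribution $Q$ on the training set, we get

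$$\mathbb E_{T\sim Q^n}[\mathcal L_Q(f_T)]\le3/50<1/16.$$

Each repetition in step 3 therefore multiplies the total weight by at most $1+3/16$ in conditional expectation. If the output errs on a training point, that point ends with weight at least $4^{L/2}=2^L$. By Markov's inequality, this has probability at most $m(19/32)^L\le me^{-L/2}\le1/m$. $\blacksquare$

**Generalization Performance.** We use the classical bound for consistent classifiers [4]. Suppose a class induces at most $M$ labelings on any $2m$ points. Then, with probability at least $1-\delta$, each of its members that is consistent with $S$ has error $O(\ln(2M/\delta)/m)$.

Our output is a fixed Boolean function of $rL$ hypotheses from $\mathcal H$, so we may take $M=(2em/d)^{drL}$. Setting $\delta=1/m$ and adding the failure probabilities of Lemmas 5 and 6 proves Theorem 2.

## 4 Boosting on an Arbitrary Graph

We turn to Theorem 4. In a general graph, different nodes see different hypotheses, so there is no common run of AdaBoost for them to advance. We use a measure of progress that depends only on the *set* of hypotheses available.

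**Algorithm.** We identify distributions on the training set with distributions on $[m]$. Let $U$ be the uniform one, and write $w_g=(c(x_i)g(x_i))_{i\in[m]}$. Put $\lambda=\ln(1/\varepsilon)$. For a finite set $A$ of hypotheses, define the compact convex set

$$P(A)=\{Q:\ \mathrm{KL}(Q\|U)\le\lambda\ \text{ and }\ \langle Q,w_h\rangle\le\gamma\ \text{ for all }h\in A\}.$$

Call $A$ *complete* if $P(A)$ is empty. Otherwise, let $Q_A$ minimize $\mathrm{KL}(\cdot\|U)$ over $P(A)$, and let $\phi(A)\in[0,\lambda]$ be the minimum. Adding hypotheses cannot decrease $\phi$.

A sample $T$ is an *$\eta$-approximation* for $Q$ if the error of every $h\in\mathcal H$ on $T$ is within $\eta$ of $\mathcal L_Q(h)$. For every $Q$, an independent sample of size $O(d/\eta^2)$ has this property with probability at least $1/2$ [14]. In this section, $n=O(d\gamma^{-2})$ is that sample size for $\eta=\gamma/4$.

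> **Algorithm 2: The Rule at Node $v$**
>
> 1. Let $A_v=\{h_u:u\prec v\}$. If $A_v$ is complete, query $U$.
> 2. Otherwise, draw $T_v\sim Q_{A_v}^n$ with fresh randomness and query the uniform distribution on $T_v$.
>
> In both cases, $h_v$ denotes the answer.

Add a node $\top$ above all others that makes no call, so that $A_\top$ contains all answers. Suppose $A_\top$ is complete. By the minimax theorem, some convex combination $g$ of its members has $\langle Q,w_g\rangle>\gamma$ whenever $\mathrm{KL}(Q\|U)\le\lambda$. We output this $g$.

The uniform distribution on any set of at least $\varepsilon m$ training points has divergence at most $\lambda$ from $U$. So fewer than $\varepsilon m$ points have margin at most $\gamma$. It remains to bound the probability of the event $F$ that $A_\top$ is incomplete.

**Analysis.** Fix the training set. The first lemma says that a node with outdated information still has some chance of helping a better informed one.

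**Lemma 7.** *Let $A\subseteq B$, with $B$ incomplete. A sample $T\sim Q_A^n$ is a $\gamma/4$-approximation for $Q_B$ with probability at least*

$$\tfrac14\exp\big(-2n(\phi(B)-\phi(A))\big).$$

*In that case, for every $h\in\mathcal H$ that is valid for the uniform distribution on $T$, either $B\cup\{h\}$ is complete or $\phi(B\cup\{h\})\ge\phi(B)+\gamma^2/8$.*

Suppose now that $\Pr[F]>\delta$. Define the deterministic quantities

$$y_v=\exp\big(2n\,\mathbb E[\phi(A_v)\mid F]\big),\qquad \Lambda=8\big(8\lambda\gamma^{-2}+1+\ln(1/\delta)\big).$$

Then $1\le y_v\le e^{2n\lambda}$, and $y_u\le y_v$ whenever $u\prec v$. The second lemma shows that failure constrains these weights along every chain. The third, which is purely combinatorial, turns the constraint into a count.

**Lemma 8.** *We have $p(G)\le\Lambda$. Moreover, let $v_1\prec\dots\prec v_s$ be any chain, possibly containing $\top$. With $V_i=\{u:u\prec v_i\}$ and $V_0=\emptyset$,*

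$$\sum_{i=1}^s\ \sum_{u\in V_i\setminus V_{i-1}}\frac{y_u}{y_{v_i}}\le\Lambda.\tag{4}$$

**Lemma 9.** *If (4) holds for every chain, then $\ln N(G)\le2n\lambda+9\Lambda$.*

Together, Lemmas 8 and 9 give

$$\Phi(G)\le10\Lambda+2n\lambda/d=O\big(\gamma^{-2}\ln(1/\varepsilon)+\ln(1/\delta)\big).$$

For large enough $b$, this contradicts the hypothesis of Theorem 4. Hence $\Pr[F]\le\delta$, and it remains only to prove the lemmas.

*Proof of Lemma 7.* The Pythagorean inequality for information projections onto convex sets [6] states that

$$\mathrm{KL}(Q\|Q_A)\le\mathrm{KL}(Q\|U)-\phi(A)\qquad\text{for all }Q\in P(A).\tag{5}$$

Since $Q_B\in P(A)$, it gives $\mathrm{KL}(Q_B\|Q_A)\le\phi(B)-\phi(A)$.

Let $\alpha\ge1/2$ and $\alpha'$ be the probabilities of drawing a $\gamma/4$-approximation for $Q_B$ under $Q_B^n$ and $Q_A^n$, respectively. Applying the data processing inequality to this event,

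$$n\,\mathrm{KL}(Q_B\|Q_A)\ge\alpha\ln(1/\alpha')-\ln2\ge\tfrac12\ln(1/\alpha')-\ln2.$$

Rearranging proves the first claim.

If $T$ is such an approximation and $h$ is valid on $T$, then $\mathcal L_{Q_B}(h)\le1/2-3\gamma/4$. Equivalently, $\langle Q_B,w_h\rangle\ge3\gamma/2$. Every $Q\in P(B\cup\{h\})$ therefore has $\|Q-Q_B\|_1\ge\gamma/2$. Pinsker's inequality gives $\mathrm{KL}(Q\|Q_B)\ge\gamma^2/8$, and (5), applied to $B$, proves the second claim. $\blacksquare$

*Proof of Lemma 8.* Fix a chain. The sets

$$V_1\subseteq V_1\cup\{v_1\}\subseteq V_2\subseteq V_2\cup\{v_2\}\subseteq\cdots$$

are closed downwards under $\prec$, so some topological order has all of them as prefixes. Reveal the samples and answers in this order. Let $B_u\supseteq A_u$ be the set of answers revealed before node $u$.

For each node $u$ of $G$, let $I_u$ indicate that $B_u$ is incomplete and $T_u$ is a $\gamma/4$-approximation for $Q_{B_u}$. Let $\pi_u$ be the conditional probability of $I_u=1$ given everything revealed earlier. Since $\phi$ takes values in $[0,\lambda]$, Lemma 7 shows that

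$$\sum_uI_u\le8\lambda\gamma^{-2}+1$$

always holds. Conditionally on the past, $e^{-I_u}$ has expectation $1-(1-1/e)\pi_u\le e^{-\pi_u/2}$. Hence $\mathbb E\exp\big(\sum_u(\pi_u/2-I_u)\big)\le1$. Restricting to $F$ and using Jensen's inequality,

$$\mathbb E\Big[\sum_u\pi_u\ \Big|\ F\Big]\le2\big(8\lambda\gamma^{-2}+1+\ln(1/\delta)\big)=\Lambda/4.\tag{6}$$

On $F$, all the sets $B_u$ are incomplete. Given the past, $T_u$ has law $Q_{A_u}^n$, so Lemma 7 gives

$$\pi_u\ge\tfrac14\exp\big(-2n(\phi(B_u)-\phi(A_u))\big).$$

For each $v_i\ne\top$, our order has $B_{v_i}=A_{v_i}$, and hence $\pi_{v_i}\ge1/4$ on $F$. Applying (6) to a longest chain of $G$ gives $p(G)\le\Lambda$.

For $u\in V_i\setminus V_{i-1}$, we have $B_u\subseteq A_{v_i}$, and hence $\phi(B_u)\le\phi(A_{v_i})$. Jensen's inequality gives $\mathbb E[\pi_u\mid F]\ge y_u/(4y_{v_i})$. Substituting into (6) proves (4). $\blacksquare$

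*Proof of Lemma 9.* Put $\rho(v)=\sum_{u\prec v}y_u/y_v$. Applying (4) to the chain $\{\top\}$ gives $\rho(\top)\le\Lambda$.

Call $\lfloor\log_2y_v\rfloor$ the *scale* of $v$. Call a chain of $G$ *sparse* if its nodes have distinct scales. On a sparse chain $v_1\prec\dots\prec v_s$, we have $y_{v_j}\ge2^{j-i-1}y_{v_i}$ for $j>i$. Thus $\sum_{j\ge i}1/y_{v_j}\le3/y_{v_i}$, and (4) gives

$$\sum_{j=1}^s\rho(v_j)=\sum_{i=1}^s\ \sum_{u\in V_i\setminus V_{i-1}}y_u\sum_{j\ge i}\frac1{y_{v_j}}\le3\Lambda.\tag{7}$$

To count the sparse chains, run a random walk downwards from $\top$. At $v$, the walk stops with probability $1/(1+\rho(v))$, and it moves to each $u\prec v$ with probability $(y_u/y_v)/(1+\rho(v))$. The nodes visited after $\top$ form a chain. By (7), a given nonempty sparse chain arises with probability

$$\frac{y_{v_1}}{y_\top}\cdot\frac1{1+\rho(\top)}\prod_{j=1}^s\frac1{1+\rho(v_j)}\ \ge\ e^{-2n\lambda-4\Lambda}.$$

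The same lower bound holds for the empty chain. There are therefore at most $e^{2n\lambda+4\Lambda}$ sparse chains.

Finally, map each chain to a sparse one by keeping its largest node at every scale. The nodes discarded at the scale of $v_j$ belong to $\{u\prec v_j:y_u>y_{v_j}/2\}$, a set of size at most $2\rho(v_j)$. By (7), a sparse chain has at most $2^{6\Lambda}$ preimages. Since $4+6\ln2<9$, the lemma follows. $\blacksquare$

**Generalization Performance.** Suppose $\gamma^2\Phi(G)$ exceeds a large constant, and take $\varepsilon=\delta=\exp(-\gamma^2\Phi(G)/(2b))$. By Theorem 5, the expected error is at most $2\varepsilon+O(\sqrt{d/(\gamma^2m)})$. So in the range of Theorem 3, and for all large enough $m$, the optimal worst-case expected error on $G$ is

$$\exp\big(-\Theta(\gamma^2\Phi(G))\big).$$

**The Full Trade-off for Message Passing.** Let $p\ge1$ and $1\le k<t$. All machines can share everything they know in $\kappa=\lceil\log_{k+1}t\rceil$ rounds. In round $i$, machine $x$ writes to the machines $x+j(k+1)^{i-1}\bmod t$ for $j=1,\dots,k$.

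We can therefore separate $p'=\min\{p,1+\lfloor q/\kappa\rfloor\}$ of the training rounds by complete exchanges. The resulting dependency graph has depth $p$ and at least $t^{p'}$ chains. Since $\kappa\le2\ln(t)/\ln(k+1)$,

$$p'\ln t=\Omega\big(\min\{p\ln t,\ \ln t+q\ln(k+1)\}\big).$$

Theorem 4 applies to this graph. In the other direction, we apply Theorem 1, and also Theorem 3 for $p$ complete layers. Under the same provisos as above, the optimal error with parameters $(p,q,k,t)$ is

$$\exp\left(-\Theta\left(\gamma^2\left(p+\frac{\min\{p\ln t,\ \ln t+q\ln(k+1)\}}{d}\right)\right)\right).$$

## 5 Conclusion

The smooth trade-off between rounds and machines in boosting relies on very large fan-out. With fan-out $2^{O(d)}$, the number of rounds stays at $\Theta(\gamma^{-2}\ln m)$ until there are $m^{\Theta(d/\gamma^2)}$ machines. It then falls to $O(\ln m)$, including post-processing. For fixed communication patterns, the same threshold applies to the number of chains.

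We do not know whether the $O(\ln m)$ rounds in Theorem 2 are optimal. It would be interesting to decide whether $O(\ln(1/\gamma)+\ln\ln m)$ rounds are possible with the same number of machines. Our bounds also leave a constant-factor window in $\ln t$, inside which the transition may or may not be sharp.

## A Properties of the Random Blocks

The first proof separates concentrated from well-spread queries, as in [10, 16]. Splitting the coordinates into groups follows the method of Montgomery-Smith [17].

*Proof of Lemma 1.* A hypothesis $h$ is valid exactly when its correlation $\sum_xQ(x)c(x)h(x)$ is at least $2\gamma$. List the masses of $Q$ as $\mu_1\ge\mu_2\ge\cdots$, padded with zeros. Split the indices into $\ell$ groups according to their residue modulo $\ell$, and put

$$\sigma_j=\Big(\sum_{i\ge0}\mu_{j+i\ell}^2\Big)^{1/2}\quad(1\le j\le\ell),\qquad \sigma=\sigma_1+\dots+\sigma_\ell.$$

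Suppose first that $\sigma\ge4\gamma$. For a uniformly random hypothesis, let $Z_j$ be the contribution of group $j$ to the correlation. These variables are independent and symmetric, with $\mathbb E[Z_j^2]=\sigma_j^2$ and $\mathbb E[Z_j^4]\le3\sigma_j^4$. The Paley–Zygmund inequality gives

$$\Pr[Z_j\ge\sigma_j/2]\ge3/32>1/16,$$

and this bound is trivial when $\sigma_j=0$. So each uniformly random hypothesis is valid with probability at least $16^{-\ell}$. All $64^\ell$ of them fail with probability at most $\exp(-4^\ell)\le e^{-\ell}$.

Now suppose that $\sigma<4\gamma$. Then $\mu_1+\dots+\mu_\ell<4\gamma$. Also $\sigma_\ell$ is the smallest of the $\sigma_j$, so

$$\sum_{i>\ell}\mu_i^2\le\ell\sigma_\ell^2\le\sigma^2/\ell<16\gamma^2/\ell.$$

Consider the noisy copy. The first $\ell$ points contribute at least $-4\gamma$ to its correlation. The remaining points contribute a sum of independent terms with expectation at least $\beta(1-4\gamma)\ge15\gamma$. By Hoeffding's inequality, this sum is below $6\gamma$ with probability at most

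$$\exp\left(-\frac{(9\gamma)^2}{32\gamma^2/\ell}\right)\le e^{-\ell}.$$

Otherwise, the noisy copy is valid. $\blacksquare$

*Proof of Lemma 2.* Fix $S$ and a point $x\notin S$. Let $\xi\in\{-1,1\}^K$ list the values of the noisy copies at $x$. All other information available to the classifier is independent of the pair $(c(x),\xi)$.

Let $P_+$ and $P_-$ be the laws of $\xi$ given $c(x)=1$ and $c(x)=-1$. Any prediction of $c(x)$ errs with probability at least

$$\frac12\sum_\xi\min\{P_+(\xi),P_-(\xi)\}\ \ge\ \frac14\Big(\sum_\xi\sqrt{P_+(\xi)P_-(\xi)}\Big)^2=\frac14(1-\beta^2)^K,$$

where the inequality is Cauchy–Schwarz. Since $\beta\le1/4$, we have $1-\beta^2\ge e^{-2\beta^2}=e^{-512\gamma^2}$. At least half of the domain lies outside $S$, which gives the claimed bound. $\blacksquare$
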